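# On Hölder continuity, calmness and orderability for equilibrium problems in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider equilibrium problems in metric spaces, with the constraint set as the parameter. If a point can be chosen from every set of at most two points in a Hölder continuous way with exponent $\gamma\le1$, then the space has a linear order whose minimum is Hölder continuous with exponent $\gamma^2$ on all compact sets. The exponent $\gamma^2$ is optimal, and the case $\gamma=1$ characterizes monotone metric spaces. Calmness cannot replace Hölder continuity. We construct a nonseparable complete metric space which has a Vietoris continuous selector on all nonempty closed sets but is not weakly orderable. For every prime $p$, we construct another one with a calm selector on the sets of fewer than $p$ points and no continuous selector on the sets of $p$ points. This answers a question of Gutev and Nogura and the metric case of a question of van Mill and Wattel.

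**Keywords** Equilibrium problem · Hölder continuity · calmness · weak selection · orderability

## 1 Introduction

The equilibrium problem of Blum and Oettli (1994) asks for a feasible point which no other feasible point beats in a pairwise comparison. It is more general than minimization because the comparison need not be transitive. The Hölder stability of its solutions has received much attention (see Bianchi and Pini (2003), Anh and Khanh (2006, 2007), Anh et al. (2014)).

The theorem of Anh et al. (2014) uses no convexity: it applies in any metric space and allows the constraint set to move in the Hausdorff distance. However, it assumes that solutions exist, and its application to minimization (Proposition 3.2 there) requires a power of the metric to embed isometrically in the line. This leaves a basic question. *Which metric spaces carry an equilibrium problem that is uniquely solvable and stable on all compact constraint sets?* The monotonicity hypotheses of that paper involve two points at a time, and one of them says exactly that the problem is solvable on two-point sets. We therefore ask whether a stable choice on two-point sets is enough.

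The topological form of this question has a long history. A continuous choice on two-point sets yields a linear order with open rays if the space is connected (Michael (1951)), compact (van Mill and Wattel (1981)) or second countable (Gutev (2007)), or if the choice is locally uniform in the sense of van Mill and Wattel (1984). Van Mill and Wattel (1981) asked whether this is always so. Hrušák and Martínez-Ruiz (2009) found a counterexample, which is not metrizable. Gutev and Nogura (2004) asked whether a continuous choice on sets of at most two points always yields one on sets of at most $n$ points. The answer is positive for separable spaces (Hrušák and Martínez-Ruiz (2009)). As far as we know, the second question has remained open, and so has the first for metrizable spaces and for spaces with a continuous choice on all closed sets. For related work, see Gutev (2010, 2026) and, in coarse geometry, Protasov (2022).

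This paper shows that the answer depends on the distinction between Hölder continuity and calmness.

- A choice on two-point sets with modulus of continuity $\omega$ yields an order whose minimum has modulus $11\,\omega(2\omega(t))$ on all compact sets (Theorem 3.1). Thus the Hölder exponent is squared, and this loss cannot be avoided even on three-point sets (Theorem 3.4). In the Lipschitz case we obtain exactly the monotone spaces of Nekvinda and Zindulka (2012).
- For choices which are only calm at every set, all the questions above have negative answers in complete metric spaces of density $\aleph_1$ (Theorem 4.1). Together with known results, this shows that a continuous choice always passes from sets of at most $n-1$ points to sets of at most $n$ points if and only if $n$ is composite (Corollary 4.4).

Section 2 relates equilibrium problems to selectors. Section 3 treats the Hölder continuous case and Section 4 the calm case.

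Throughout, $X$ is a metric space, $d$ denotes every metric, $H$ is the Hausdorff distance and $\mathbb R_+=[0,\infty)$. We write $\mathcal C(X)$ for the family of nonempty compact subsets of $X$, and $\mathcal F_n(X)$ for the family of nonempty subsets with at most $n$ points.

## 2 Preliminaries

Let $f:X\times X\to\mathbb R$ be a function. We always assume $f(x,x)=0$. For $K\subseteq X$, consider the problem

$(EP)_K$ Find $\overline x\in K$ such that $f(\overline x,y)\ge0$ for all $y\in K$.

Its solution set is denoted by $S_f(K)$, and a singleton is identified with its element. A problem with constraints $K(\lambda)$ has the solution mapping $\lambda\mapsto S_f(K(\lambda))$, so we take the set $K$ itself as the parameter.

A *modulus* is a nondecreasing function $\omega:[0,\infty]\to[0,\infty]$ with $\omega(t)\to0=\omega(0)$ as $t\to0$.

**Definition 2.1** A *selector* on a family $\mathcal A$ of nonempty subsets of $X$ is a mapping $s$ with $s(A)\in A$ for all $A\in\mathcal A$.

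(i) $s$ *has modulus* $\omega$ if $d(s(A),s(B))\le\omega(H(A,B))$ for all $A,B\in\mathcal A$.

(ii) $s$ is *$(l,\gamma)$-Hölder continuous* if it has modulus $lt^\gamma$, and *Lipschitz* if this holds with $\gamma=1$.

(iii) $s$ is *calm* if every $A\in\mathcal A$ has a neighborhood in which $d(s(A),s(B))\le H(A,B)$.

Property (ii) is global. In (iii) the constant and the exponent equal 1, but the neighborhood depends on $A$.

The *Vietoris topology* on the nonempty closed sets is generated by the families $\{A:A\subseteq U\}$ and $\{A:A\cap U\ne\emptyset\}$ with $U$ open. On $\mathcal C(X)$ it coincides with the topology of $H$.

**Definition 2.2** The space $X$ is

(i) *weakly orderable* if it has a linear order whose rays $\{x:x<a\}$ and $\{x:x>a\}$ are all open;

(ii) *monotone* if there are a linear order and a constant $c$ such that $d(x,y)\le c\,d(x,z)$ whenever $x\le y\le z$.

For an order as in (i), the set $\{(x,y):x<y\}$ is open in $X\times X$. Moreover, every nonempty compact set has a least element, by the finite intersection property.

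We use the following conditions, where $h,\beta,m,\delta$ are positive. The first two keep their labels from Anh et al. (2014).

$(M_2)$ $\;hd^\beta(x,y)\le d(f(x,y),\mathbb R_+)+d(f(y,x),\mathbb R_+)$ for all $x,y\in X$.

$(M_4)$ $\;f(x,y)<0$ implies $f(y,x)\ge0$.

$(H)$ $\;|f(x,y)-f(x,z)|\le m\,d^\delta(y,z)$ for all $x,y,z\in X$.

Given a selector $s$ on $\mathcal F_2(X)$, write $x\preceq y$ if $s(\{x,y\})=x$, and $x\prec y$ if in addition $x\neq y$. For distinct points exactly one of $x\prec y$ and $y\prec x$ holds, and every such relation comes from a selector. It need not be transitive.

**Proposition 2.1** *A selector $s$ on $\mathcal F_2(X)$ has modulus $\omega$ if and only if*
$$x\preceq y\preceq z\quad\Longrightarrow\quad d(x,y)\le\omega(d(x,z)).\tag{1}$$
*In this case $t\le\omega(t)$ for every distance $t$ attained in $X$.*

*Proof.* Necessity follows by comparing $\{x,y\}$ with $\{z,y\}$. Taking $y=z$ in (1) gives the last assertion.

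Assume (1) and let $H(A,B)=t$. We can write $A=\{x,y\}$ and $B=\{x',y'\}$, repetitions allowed, with $d(x,x')\le t$, $d(y,y')\le t$ and $x\preceq y$. If $s(B)=x'$, use $d(x,x')\le\omega(t)$. Otherwise $y'\preceq x'$, so either $x\preceq y'\preceq x'$ or $y'\preceq x\preceq y$. In both cases $d(x,y')\le\omega(t)$. $\square$

The next proposition shows that the three conditions describe exactly the Hölder continuous selectors on $\mathcal F_2(X)$. Part (i) is Step 2 in the proof of Theorem 3.1 of Anh et al. (2014).

**Proposition 2.2**

(i) *Let $f$ satisfy $(M_2)$ and $(H)$, and put $l=(2m/h)^{1/\beta}$, $\gamma=\delta/\beta$. Then $d(a,b)\le lH^\gamma(A,B)$ whenever $A,B\in\mathcal C(X)$, $a\in S_f(A)$ and $b\in S_f(B)$. If $(M_4)$ also holds, $S_f$ is an $(l,\gamma)$-Hölder continuous selector on $\mathcal F_2(X)$.*

(ii) *Let $s$ be an $(l,\gamma)$-Hölder continuous selector on $\mathcal F_2(X)$. There is a Lipschitz function $f$ with $f(x,y)=-f(y,x)$ which satisfies $(M_4)$ and $(M_2)$ with $\beta=1/\gamma$, and for which $f(x,y)\ge0$ if and only if $x\preceq y$.*

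*Proof.* (i) Choose $a'\in A$ with $d(a',b)\le H(A,B)$. Since $f(a,a')\ge0$, condition $(H)$ gives $f(a,b)\ge-mH^\delta(A,B)$. The same bound holds for $f(b,a)$, and $(M_2)$ gives the estimate. The case $A=B$ gives uniqueness, while $(M_4)$ gives existence on $\mathcal F_2(X)$.

(ii) Give $X\times X$ the maximum metric, let $G=\{(x,y):x\preceq y\}$, and put
$$f(x,y)=d((y,x),G)-d((x,y),G).$$
This function is Lipschitz and skew-symmetric. Let $x\preceq y$, $(y',x')\in G$ and $t=\max\{d(x,x'),d(y,y')\}$. Then $d(x,y)\le d(x,y')+d(y',y)\le2lt^\gamma$. Hence $f(x,y)\ge(d(x,y)/2l)^{1/\gamma}$, which gives the remaining assertions. $\square$

**Proposition 2.3**

(i) *A selector on $\mathcal F_n(X)$ is continuous if and only if it is calm.*

(ii) *Let $s$ be a continuous selector on $\mathcal F_2(X)$. Put $f(x,y)=d(x,y)$ if $x\preceq y$, and $f(x,y)=-d(x,y)$ otherwise. Then $S_f=s$ on $\mathcal F_2(X)$, and $f$ satisfies $(M_4)$ and $(M_2)$ with $h=\beta=1$. For all $x,y$, it also satisfies*
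$$|f(x,y)-f(x,z)|\le d(y,z)\quad\text{for all $z$ sufficiently close to $y$.}\tag{2}$$

(iii) *If $S_f$ is single-valued and continuous on $\mathcal F_3(X)$ for some $f$, then $X$ is weakly orderable.*

*Proof.* (i) Calmness implies continuity. Conversely, $s(B)$ lies within $H(A,B)$ of a point of the finite set $A$. If $s$ is continuous and $B$ is close to $A$, that point must be $s(A)$.

(ii) Continuity of $s$ makes $\{(x,y):x\prec y\}$ open. This gives (2) for $x\ne y$. The case $x=y$ and the other assertions are immediate.

(iii) Solvability on three-point sets excludes cycles $x\prec y\prec z\prec x$. So $\preceq$ is a linear order, and its rays are open as in (ii). $\square$

## 3 Hölder continuous solution mappings

The next theorem replaces a stable comparison by a stable transitive one.

**Theorem 3.1** *Suppose that $\mathcal F_2(X)$ has a selector with modulus $\omega$, and put $\Omega(t)=11\,\omega(2\omega(t))$. Then $X$ has a linear order with open rays such that*
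$$x\le y\le z\quad\Longrightarrow\quad d(x,y)\le\Omega(d(x,z)).\tag{3}$$
*The selector $K\mapsto\min K$ on $\mathcal C(X)$ has modulus $\Omega$.*

The proof modifies quicksort, which Ailon et al. (2008) applied to nontransitive comparisons for a different purpose. Here each pivot is kept away from the two neighboring pivots, and a second rule is used when this is impossible.

*Proof.* Put $w=2\omega$. Proposition 2.1 and the triangle inequality give
$$x\preceq p\preceq z\quad\Longrightarrow\quad\max\{d(p,x),d(p,z)\}\le w(d(x,z)).\tag{4}$$

*Step 1.* We construct the order when $X$ is finite.

We divide $X$ successively into nonempty *cells*, listed from left to right. A cell $I$ may have a left anchor $a\in X$ and a right anchor $b\in X$. When present, they satisfy $a\prec x$ and $x\prec b$ for all $x\in I$. The first cell is $X$, without anchors.

Let $I$ be a cell of diameter $\Delta>0$. Put
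$$I_a=\{x\in I:d(x,a)<\Delta/5\},\qquad I_b=\{x\in I:d(x,b)<\Delta/5\},$$
where the set belonging to an absent anchor is empty. There are two rules.

(P) If $I\ne I_a\cup I_b$, choose a *pivot* $p\in I\setminus(I_a\cup I_b)$. Replace $I$ by
$$\{x\in I:x\prec p\},\qquad\{p\},\qquad\{x\in I:p\prec x\},$$
in this order, omitting empty sets. The first set has anchors $a,p$, the second has none, and the third has anchors $p,b$. Absent anchors stay absent.

(G) If $I=I_a\cup I_b$, replace $I$ by $I_a$ followed by $I_b$. The first has only the left anchor $a$, and the second only the right anchor $b$.

In case (G), both sets have diameter less than $2\Delta/5$. A pair at distance $\Delta$ therefore has one point in each, and the triangle inequality gives
$$d(x,z)>\Delta/5\quad\text{for all }x\in I_a,\ z\in I_b.\tag{5}$$
In particular, the two sets are nonempty and disjoint.

Both rules produce strictly smaller cells. The process ends with a list of singletons, that is, a linear order $\le$. Every cell that occurred is an interval of this order.

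*Step 2.* We prove (3) for this order.

Let $t=d(x,z)$ and $W=w(w(t))$. By Proposition 2.1, $t\le w(t)\le W$ and $5W+t\le\Omega(t)$. We may assume $x<y<z$. Let $I$ be the smallest cell containing $x$ and $z$. It also contains $y$.

If $I$ was divided by (G), then (5) gives $d(x,y)\le\operatorname{diam}I<5t$.

Suppose that $I$ was divided by (P), with pivot $p$. Then $x\preceq p\preceq z$, so $d(x,p)$ and $d(p,z)$ are at most $w(t)$. This settles the case $y=p$.

Let $x<y<p$. The cells with right anchor $p$ are nested final segments of $\{v\in I:v\prec p\}$. Let $J$ be the smallest of them containing $x$. Then $y\in J$, so $J$ was divided further.

- If $J$ was divided by (G), its minimality shows that $x$ is not in the part attached to $p$. Hence $\operatorname{diam}J\le5d(x,p)\le5W$.
- If $J$ was divided by (P), with pivot $q$, its minimality gives $x\preceq q$. Also $q\prec p$. By the choice of $q$ and by (4),
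$$\operatorname{diam}J\le5d(q,p)\le5w(d(x,p))\le5W.$$

In both cases $d(x,y)\le5W$. If $p<y<z$, the same argument with left anchors gives $d(y,z)\le5W$, and so $d(x,y)\le5W+t$. This proves (3).

*Step 3.* We pass to an arbitrary $X$.

For a finite $F\subseteq X$, consider the relations on $X$ whose restriction to $F$ is a linear order satisfying (3). They form a closed subset of the compact space $\{0,1\}^{X\times X}$. By Steps 1 and 2, these subsets have the finite intersection property. Any common element is a linear order on $X$ satisfying (3).

By (3), a point lying between $x$ and $x'$ is within $\Omega(d(x,x'))+d(x,x')$ of both. Thus, if $a\ne x$, all points close enough to $x$ lie strictly on the same side of $a$ as $x$. The rays are therefore open.

*Step 4.* Let $A,B\in\mathcal C(X)$ and, say, $a=\min A\le b=\min B$. Choose $b'\in B$ with $d(a,b')\le H(A,B)$. Then $a\le b\le b'$, and (3) gives $d(a,b)\le\Omega(H(A,B))$. $\square$

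**Corollary 3.2** *Let $f$ satisfy $(M_2)$, $(M_4)$ and $(H)$, with $\gamma=\delta/\beta\le1$, and put $l=(2m/h)^{1/\beta}$. Then there is a Lipschitz function $g$ on $X\times X$, satisfying $(M_2)$ with exponent $1/\gamma^2$, whose equilibrium problem has exactly one solution on every nonempty compact set, and*
$$d(S_g(A),S_g(B))\le22\,l^{1+\gamma}H^{\gamma^2}(A,B)\quad\text{for all }A,B\in\mathcal C(X).$$
*If $X$ is separable, there is a continuous $\varphi:X\to\mathbb R$ such that $S_g(K)$ is the unique minimizer of $\varphi$ on $K$ for every $K\in\mathcal C(X)$.*

*Proof.* Apply Proposition 2.2(i) and Theorem 3.1, and then apply Proposition 2.2(ii) to the selector $\min$. We obtain $g$ with $S_g(K)=\min K$. The last assertion follows from the theorem of Debreu (1964): on a second countable space, a linear order with open rays admits a continuous strictly increasing real function. $\square$

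The solutions for $g$ may differ from those for $f$. This is unavoidable, since the comparison given by $f$ may have cycles.

**Corollary 3.3** *The following properties of a metric space $X$ are equivalent.*

(i) *Some $f$ satisfies $(M_2)$, $(M_4)$ and $(H)$ with $\beta=\delta$.*

(ii) *$\mathcal F_2(X)$ has a Lipschitz selector.*

(iii) *$X$ is monotone.*

(iv) *For some $f$, the mapping $S_f$ is a Lipschitz selector on $\mathcal C(X)$.*

(v) *$\mathcal C(X)$ has a Lipschitz selector.*

*Proof.* Proposition 2.2 gives (i)$\Leftrightarrow$(ii), and Theorem 3.1 gives (ii)$\Rightarrow$(iii). Under (iii), the arguments of Steps 3 and 4 show that $\min$ is a Lipschitz selector on $\mathcal C(X)$, so Proposition 2.2(ii) gives (iv). The implications (iv)$\Rightarrow$(v)$\Rightarrow$(ii) are trivial. $\square$

We now show that the composition of $\omega$ with itself is necessary, even for selectors which do not come from any order.

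**Theorem 3.4** *Give $\mathbb C^2$ the maximum norm.*

(i) *For every $L\ge5$, there is a finite $X\subset\mathbb C^2$ such that $\mathcal F_2(X)$ has a $2L$-Lipschitz selector, while every selector on $\mathcal F_3(X)$ has Lipschitz constant at least $L^2/(4\pi)$.*

(ii) *For every $\gamma\in(0,1)$, there is a countable compact $X\subset\mathbb C^2$ such that $\mathcal F_2(X)$ has a $(5,\gamma)$-Hölder continuous selector, while no selector on $\mathcal F_3(X)$ is Hölder continuous with an exponent greater than $\gamma^2$.*

The example discretizes the boundary of a thin Möbius band. The same mechanism separates span from symmetric span in continuum theory (cf. Davis (1984)).

*Proof. Step 1.* Let $0<r\le R\le D$ with $D/r\ge21$. Choose an odd multiple $N$ of 3 in $[D/r,2D/r]$ and put
$$M(r,R,D)=\{(D\zeta^2,R\zeta):\zeta^N=1\}.$$
We identify each point with $\zeta$. Since $N$ is odd, squaring permutes the $N$th roots of unity. Distinct points are therefore at distance at least $2D\sin(\pi/N)\ge4D/N>r$.

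Define $\zeta\preceq\eta$ by $\operatorname{Im}(\eta/\zeta)\ge0$. This defines a selector on $\mathcal F_2$, because no two roots are opposite. We claim that if $\zeta\preceq\xi\preceq\eta$ and $t=d(\zeta,\eta)$, then
$$d(\zeta,\xi)\le\begin{cases}0,&t<r,\\2R,&r\le t<R,\\2D,&t\ge R.\end{cases}\tag{6}$$
Only the middle case needs proof. There $|\zeta-\eta|<1$, so the short arc of the unit circle from $\zeta$ to $\eta$ has length less than $\pi/3$. Since $\operatorname{Im}(\xi/\zeta)\ge0\ge\operatorname{Im}(\xi/\eta)$, this arc contains $\xi$ or $-\xi$. Hence $|\xi^2-\zeta^2|\le|\eta^2-\zeta^2|$, and $d(\zeta,\xi)\le\max\{t,2R\}=2R$.

*Step 2.* We show that for every selector $s$ on $\mathcal F_3(M(r,R,D))$ there are $A,B$ with
$$H(A,B)\le4\pi r,\qquad d(s(A),s(B))\ge D.\tag{7}$$
Let $\theta=e^{2\pi i/N}$ and $\rho=\theta^{N/3}$, and consider the triples $A=\{\zeta,\rho\zeta,\rho^2\zeta\}$. The points of such a triple are at mutual distance $\sqrt3D$. Multiplication by $\theta$ moves each point by at most $4\pi D/N\le4\pi r$.

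If $s(\theta A)=\theta s(A)$ for all these triples, then $s(A)=s(\rho A)=\rho s(A)$, which is impossible. So for one of them
$$d(s(A),s(\theta A))\ge\sqrt3D-4\pi D/21\ge D.$$

*Step 3.* For (i), take $M(1,L,L^2)$ and use (6), (7) and Proposition 2.1.

For (ii), put $D_k=4^{-k}$, $R_k=D_k^{1/\gamma}$ and $r_k=D_k^{1/\gamma^2}$, for all $k$ so large that $D_k/r_k\ge21$. Let $X$ be the union of the blocks $\{0\}$ and
$$Z_k=(3D_k,0)+M(r_k,R_k,D_k).$$
Points of $Z_k$ have norms in $[2D_k,4D_k]$. Use the relation of Step 1 inside each block. Between different blocks, let the point of smaller norm come first.

Let $x\preceq y\preceq z$ and $t=d(x,z)$. If $x$ and $z$ are in one block, so is $y$, and (6) gives $d(x,y)\le2t^\gamma$. Otherwise $z\in Z_k$ for some $k$, with $\|x\|\le D_k$ and $\|y\|\le4D_k$. Then $t\ge D_k$ and $d(x,y)\le5D_k\le5t^\gamma$. Proposition 2.1 gives the required selector on $\mathcal F_2(X)$.

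By (7), every selector on $\mathcal F_3(X)$ moves by at least $r_k^{\gamma^2}$ under some perturbation of size at most $4\pi r_k$. Since $r_k\to0$, this proves (ii). $\square$

**Remark 3.1** By Proposition 2.2(ii), the space in (ii) carries a function satisfying $(M_2)$, $(M_4)$ and $(H)$ with $\delta/\beta=\gamma$. So the exponent in Corollary 3.2 is also optimal.

## 4 Calm solution mappings

We now weaken Hölder continuity to calmness. A separable metric space with a calm selector on $\mathcal F_2(X)$ is weakly orderable by Gutev (2007). The next theorem shows that this fails at the first uncountable density.

**Theorem 4.1**

(i) *For every prime $p$, there is a complete metric space $X_p$ of density $\aleph_1$ which has a calm selector on $\mathcal F_{p-1}(X_p)$ and no continuous selector on its sets of exactly $p$ points.*

(ii) *There is a complete metric space $Y$ of density $\aleph_1$ which has a Vietoris continuous selector on all its nonempty closed sets and is not weakly orderable.*

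The construction uses the metric of Stone (1963) on countable limit ordinals and the coloring of pairs of Sierpiński (1933). The way in which edges approach vertices is modeled on the nonmetrizable V-space of Heath (1964). We replace its isolated points by arcs, which allows a metric, and take a twisted cover.

We need the following standard facts about stationary subsets of the first uncountable ordinal $\omega_1$ (see Jech (2003), Chapter 8). The set $T$ of nonzero countable limit ordinals is stationary. Stationary sets are unbounded. If a countable union is stationary, so is one of its members. Finally, by Fodor's lemma, a function $\psi$ with $\psi(u)<u$ on a stationary set is constant on a stationary subset.

For each $u\in T$, fix ordinals $u_0<u_1<\cdots$ with supremum $u$. For $u\ne v$, let $k(u,v)$ be the first index $k$ with $u_k\ne v_k$, and put
$$\varepsilon(u,v)=3^{-k(u,v)-1}.$$
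This defines a metric on $T$, bounded by $1/3$.

Fix an injection of $\omega_1$ into $\mathbb R$. Call a pair of distinct countable ordinals *concordant* if the injection preserves their order, and *discordant* otherwise. Every uncountable set contains pairs of both kinds, because $\mathbb R$ contains no strictly monotone sequence of length $\omega_1$.

For $u<v$ in $T$ and $k=k(u,v)$, write $u\to v$ if $\{u_k,v_k\}$ is concordant, and $v\to u$ otherwise.

**Lemma 4.2** *If $T$ is covered by countably many sets, one of them contains cycles $u\to v\to w\to u$ of arbitrarily small $\varepsilon$-diameter.*

*Proof.* One of the sets, say $S$, is stationary. For a finite sequence $a$, let $S_a$ consist of those $u\in S$ whose sequence begins with $a$. Call $a$ *large* if $S_a$ is stationary. Initial parts of large sequences are large. By Fodor's lemma, every large sequence has a large extension by one term. Call a large sequence *branching* if it has uncountably many such extensions.

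Every large $a$ has a branching extension, possibly $a$ itself. Otherwise $a$ would have only countably many large extensions, and all their terms would be bounded by some $\theta<\omega_1$. The set $\{u\in S_a:u>\theta\}$ is stationary. So, for some $k$ exceeding the length of $a$, the set $\{u\in S_a:u_k>\theta\}$ is stationary. Finitely many applications of Fodor's lemma make $u_0,\dots,u_k$ constant on a stationary subset of it. This gives a large extension of $a$ with a term greater than $\theta$, a contradiction.

Take an arbitrarily long branching sequence $b$, and a concordant pair $\xi,\eta$ such that $b\xi$ and $b\eta$ are large. Take a branching extension $c$ of $b\xi$, and a discordant pair $\xi',\eta'$ such that $c\xi'$ and $c\eta'$ are large. By unboundedness we can choose $u<v<w$ with
$$u\in S_{c\xi'},\qquad v\in S_{b\eta},\qquad w\in S_{c\eta'}.$$
Then $u\to v\to w\to u$, and all three sequences begin with $b$. $\square$

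We can now define $X_p$. Form the graph with vertex set $T\times\mathbb Z_p$ which has an edge of length 1 from $(u,i)$ to $(v,i+1)$ whenever $u\to v$. Give it the path metric truncated at 1, ignoring directions. This space is complete: a Cauchy sequence either converges to a vertex or eventually stays in one edge.

From each edge over $u\to v$, remove the two open segments of length $\varepsilon(u,v)$ adjacent to its endpoints. Call the closed middle part an *arc*. The space $X_p$ consists of all vertices and all arcs. It is closed in the graph, hence complete, and has density $\aleph_1$. Each arc is compact and open in $X_p$.

For $x\in X_p$, let $V(x)=\{x\}$ if $x$ is a vertex, and let $V(x)$ consist of the endpoints of its edge otherwise. Let $P(x)\subset T$ be the set of first coordinates of $V(x)$. Both sets are locally constant on arcs. If $x=(u,i)$ is a vertex and $0<d(x,x')<1$, then
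$$x\in V(x'),\qquad P(x')=\{u,v\}\ \text{ with }\ \varepsilon(u,v)\le d(x,x').\tag{8}$$

We next order the one- and two-element subsets of $T$. Give $\{u\}$ the height $u$, and give $\{u,v\}$ the height $\min\{u_k,v_k\}+1$, where $k=k(u,v)$. Fix a well-ordering of these sets in which smaller height comes first. Inequalities between such sets refer to this well-ordering. Note that $\{u\}$ is the only set of height $u$, and that every pair containing $u$ precedes $\{u\}$.

Let $\tau(x)$ be the distance along its edge from the initial vertex to $x$, with $\tau=0$ at vertices. Put $\pi(x)=(P(x),\tau(x))$, ordered lexicographically. Finally, put
$$E(x,y)=\{j-i:\ (u,i)\in V(x)\text{ and }(u,j)\in V(y)\text{ for some }u\}\subseteq\mathbb Z_p.$$

**Lemma 4.3**

(i) *For each one- or two-element set $Q\subset T$, the set $\{x:P(x)\le Q\}$ is open and closed.*

(ii) *The set $\{(x,y):\pi(x)<\pi(y)\}$ is open.*

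(iii) *$E(x,y)$ has at most one element, and $E$ is locally constant on $X_p\times X_p$.*

*Proof.* (i) Only vertices need attention. Let $x=(u,i)$. By (8), points $x'\ne x$ near $x$ satisfy $P(x')<\{u\}$. The height of $P(x')$ exceeds any prescribed $u_k$ once $x'$ is close enough to $x$. So, for any $Q<\{u\}$, we have $Q<P(x')\le\{u\}$ near $x$. This proves (i).

(ii) If $P(x)<P(y)$, apply (i) with $Q=P(x)$. If $P(x)=P(y)$ and $\tau(x)<\tau(y)$, both points lie on arcs, where $P$ is constant and $\tau$ is continuous.

(iii) If $P(x)$ and $P(y)$ share two elements, both give the same difference $j-i$. This proves the first assertion. For $(x',y')$ near $(x,y)$ we have $V(x')\supseteq V(x)$ and $V(y')\supseteq V(y)$. Hence $E(x',y')=E(x,y)$ if the latter is nonempty. If it is empty, $P(x)$ and $P(y)$ are disjoint finite subsets of the metric space $(T,\varepsilon)$. By (8), $P(x')$ and $P(y')$ are then disjoint as well. $\square$

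*Proof of Theorem 4.1. Step 1.* We construct a calm selector on $\mathcal F_{p-1}(X_p)$.

For $A\in\mathcal F_{p-1}(X_p)$ and $x\in A$, put
$$\sigma_A(x)=\bigcup_{y\in A}E(x,y).$$
This set contains $0$ and has at most $p-1$ elements. Suppose that distinct $x,z\in A$ satisfy $\pi(x)=\pi(z)$. Then $V(z)$ arises from $V(x)$ by adding some $j\ne0$ to the second coordinates, so $\sigma_A(z)=\sigma_A(x)-j$. Since $p$ is prime, no nonempty proper subset of $\mathbb Z_p$ is invariant under this translation. Hence $\sigma_A(z)\ne\sigma_A(x)$.

Fix a linear order on the subsets of $\mathbb Z_p$. Let $s(A)$ be the unique $x\in A$ for which $(\sigma_A(x),\pi(x))$ is lexicographically least.

If $A'$ is close to $A$, each $x'\in A'$ is close to exactly one $x\in A$, and every $x\in A$ occurs in this way. By Lemma 4.3, $\sigma_{A'}(x')=\sigma_A(x)$, and strict inequalities between values of $\pi$ persist. So $s(A')$ is one of the points close to $s(A)$. Thus $s$ is continuous, and it is calm by Proposition 2.3(i).

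*Step 2.* We show that no selector $s$ on the $p$-point sets is continuous.

Suppose that $s$ is continuous, and put $A_u=\{u\}\times\mathbb Z_p$. Let $T_{i,n}$ consist of those $u$ for which
$$H(A,A_u)<1/n\quad\Longrightarrow\quad d(s(A),(u,i))<1/2.$$
These countably many sets cover $T$. By Lemma 4.2, some $T_{i,n}$ contains $u\to v$ with $\varepsilon:=\varepsilon(u,v)<1/n$.

The $p$-point sets $B_t=\pi^{-1}(\{u,v\},t)$, for $\varepsilon\le t\le1-\varepsilon$, form a continuous path. So $s(B_t)$ stays on one arc, whose edge joins some $(u,j)$ to $(v,j+1)$. Since $H(B_\varepsilon,A_u)\le\varepsilon$, the point $s(B_\varepsilon)$ is within $1/2$ of $(u,i)$. It is also within $1/3$ of $(u,j)$, so $j=i$. The other end of the path gives $j+1=i$. This contradiction proves (i).

*Step 3.* We define $Y$ and show that it is not weakly orderable.

For $u\to v$, let $e_{uv}\subset X_3$ be the arc on the edge from $(u,0)$ to $(v,1)$. Let $Y$ consist of these arcs and of the vertices in $T\times\{0,1\}$. It is a closed subspace of $X_3$ of density $\aleph_1$.

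Suppose that $<$ is a linear order on $Y$ with open rays. For each $u$ there is $n$ such that one of the open balls of radius $1/n$ about $(u,0)$ and $(u,1)$ lies entirely below the other. By Lemma 4.2, there is a cycle $u\to v\to w\to u$ of $\varepsilon$-diameter less than $1/n$ whose members have the same $n$ and the same lower ball. Reversing the order if necessary, we may assume that the lower ball is the one with index 0.

Of two distinct arcs, one lies entirely below the other, because their product is connected. The arc $e_{vw}$ meets the ball about $(v,0)$, and $e_{uv}$ meets the ball about $(v,1)$. Hence $e_{vw}<e_{uv}$. In the same way $e_{wu}<e_{vw}$ and $e_{uv}<e_{wu}$, which contradicts transitivity.

*Step 4.* We examine minimization of $\pi$ on closed subsets of $Y$, in the manner of Engelking et al. (1968). From now on all sets are taken in $Y$, and families of sets carry the Vietoris topology.

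Exactly one arc of $Y$ lies over each pair. So $\pi$ is injective on $Y$, except that $\pi(u,0)=\pi(u,1)$. Since the values of $P$ are well ordered and arcs are compact, $\pi$ attains its minimum on each nonempty closed set $A$. Call $A$ *simple* if the minimizer is unique, and denote it then by $\mu(A)$.

We claim that $\mu$ is continuous on the family of simple sets. Let $a=\mu(A)$, $Q=P(a)$ and $r>0$.

If $a$ is a vertex, let $U=\{x:d(x,a)<r,\ P(x)\le Q\}$. The closed sets that meet $U$ and lie in $U\cup\{P>Q\}$ form a neighborhood of $A$, and their minimizers lie in $U$.

If $a$ lies on an arc $e$, consider the closed sets that meet $\{x\in e:\tau(x)<\tau(a)+r\}$ and lie in
$$\{x\in e:\tau(x)>\tau(a)-r\}\cup\{P>Q\}.$$
They form a neighborhood of $A$, and their minimizers are within $r$ of $a$. This proves the claim.

*Step 5.* We isolate the sets which are not simple.

The sets $Y_{u,i}=\{x:(u,i)\in V(x)\}$, $i=0,1$, are disjoint. They are open and closed by Lemma 4.3(iii), and they lie in $\{P\le\{u\}\}$. Let $\mathcal O_u$ be the family of closed sets $A$ which meet both $Y_{u,0}$ and $Y_{u,1}$ and satisfy
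$$A\cap\{P\le\{u\}\}\subseteq Y_{u,0}\cup Y_{u,1}.$$
Each $\mathcal O_u$ is open and closed. Every nonempty closed set which is not simple belongs to some $\mathcal O_u$.

The families $\mathcal O_u$ are disjoint. Indeed, let $A\in\mathcal O_u\cap\mathcal O_v$ with $u<v$. Then all points of $A$ in $Y_{u,0}\cup Y_{u,1}$ lie on the single arc over $\{u,v\}$. But that arc meets only one of $Y_{u,0}$ and $Y_{u,1}$.

We show that these families form a locally finite system. Fix a nonempty closed set $A$. Let $Q_1<Q_2$ be the two least values of $P$ on $A$. If there is only one value, omit everything below that involves $Q_2$ or $U_2$.

By (8) and Lemma 4.3(i), the sets $A\cap\{P=Q_j\}$ have open neighborhoods
$$U_1\subseteq\{P\le Q_1\},\qquad U_2\subseteq\{Q_1<P\le Q_2\}$$
such that $P(x)\supseteq Q_j$ on $U_j$, and
$$P(x)\cap P(y)\subseteq Q_1\cup Q_2\quad\text{for all }x\in U_1,\ y\in U_2.\tag{9}$$
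To see (9), note that a common element outside $Q_1\cup Q_2$ can occur only if both $Q_j$ are singletons. It would then be $\varepsilon$-close to two distinct points of $T$, which is impossible for small neighborhoods.

The closed sets that meet $U_1$ and $U_2$ and lie in $U_1\cup U_2\cup\{P>Q_2\}$ form a neighborhood $\mathcal N$ of $A$. Let $B\in\mathcal N\cap\mathcal O_u$. The least value $R_1$ of $P$ on $B$ is attained in $U_1$ and contains $u$. If $R_1=\{u\}$, then $u\in Q_1$.

Otherwise $R_1$ is a pair, and its arc meets only one of the sets $Y_{u,i}$. So $P$ has a second least value $R_2\le\{u\}$ on $B$, and $R_1\cap R_2=\{u\}$. This value is attained in $U_1$ or in $U_2$. In the first case $Q_1\subseteq R_1\cap R_2$, so $u\in Q_1$. In the second case $u\in Q_1\cup Q_2$ by (9). Thus $\mathcal N$ meets at most four of the families $\mathcal O_u$.

*Step 6.* By Step 5, the families $\mathcal O_u$ and the complement of their union form an open partition of the nonempty closed sets. Define
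$$s(A)=\begin{cases}\mu(A\cap Y_{u,0}),&A\in\mathcal O_u,\\ \mu(A),&A\notin\bigcup_u\mathcal O_u.\end{cases}$$
All sets to which $\mu$ is applied here are simple. The mapping $A\mapsto A\cap Y_{u,0}$ is continuous on $\mathcal O_u$, because $Y_{u,0}$ is open and closed. By Step 4, $s$ is a continuous selector. This proves (ii). $\square$

**Remark 4.1** By Proposition 2.3(ii), both $X_3$ and $Y$ carry a function satisfying $(M_4)$, $(M_2)$ with $h=\beta=1$, and the calmness condition (2). Had it satisfied $(H)$, Corollary 3.2 would apply. Instead, $X_3$ admits no continuous choice from three-point sets at all. The space $Y$ admits a continuous choice from all compact sets, but by Proposition 2.3(iii) no such choice is the solution mapping of an equilibrium problem.

The positive half of the last result is known (see Gutev (2010) and Cruz Chapital (preprint)). Theorem 4.1 shows that it cannot be improved.

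**Corollary 4.4** *For $n\ge2$, the following are equivalent.*

(i) *Every complete metric space with a continuous selector on $\mathcal F_{n-1}(X)$ has one on $\mathcal F_n(X)$.*

(ii) *The number $n$ is composite.*

*Proof.* If $n$ is prime, $X_n$ violates (i).

Let $n$ be composite, let $q$ be a prime divisor of $n$, and let $s$ be a continuous selector on $\mathcal F_{n-1}(X)$. For each point of an $n$-point set, count the $q$-point subsets from which $s$ selects it. These counts are unchanged under small perturbations of the set. Their sum is $\binom nq=\frac nq\binom{n-1}{q-1}$, which is not divisible by $n$ because $\binom{n-1}{q-1}\equiv\pm1\pmod q$.

The points with the largest count therefore form a proper subset. Applying $s$ to it gives a continuous selector on the $n$-point sets. By Gutev (2010), $\mathcal F_n(X)$ has a continuous selector whenever both $\mathcal F_{n-1}(X)$ and the family of $n$-point sets have one. $\square$

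## 5 Conclusion

Under global Hölder continuity, two-point constraint sets decide whether a metric space carries an equilibrium problem that is uniquely solvable and stable on all compact sets. In the worst case the exponent passes from $\gamma$ to exactly $\gamma^2$, and Lipschitz stability is possible exactly on monotone spaces. Under calmness alone, in nonseparable complete metric spaces, a stable choice on small sets may break down at any prime cardinality. Even a Vietoris continuous choice on all closed sets does not guarantee that such an equilibrium problem exists.
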